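# Polynomial-time learning of additive text models with unknown keywords, independent words and increasing, non-saturating effects

Claude

*Autonomous unpublished manuscript*

**Abstract**

The loss on an insurance claim can be predicted from its textual description by an additive model whose covariates are the largest cosine similarities between keywords and the words of the description. Prior work chooses the keywords from a given list, under conditions on the design matrix. In this paper, the keywords are arbitrary unknown directions in the embedding space, so that the model is a one-hidden-layer max-pooling network. Suppose that each description has at least two words, drawn independently from one distribution, and that the unknown keyword effects are non-decreasing, Lipschitz, and do not level off once they have risen. We prove that the model can then be learned in time polynomial in the dimension, the number of keywords, the description length and the inverse accuracy. This holds for every word distribution and every configuration of keywords. If the word distribution also has a Lipschitz log-density, in dimension at least six, then every keyword with a non-negligible effect can be located in polynomial time, with no false selections up to sign. Assuming local pseudorandom generators, prediction is intractable with just two keywords if descriptions have one word, or if the effects need not be monotone.

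**Keywords:** Actuarial modelling; Additive models; Distribution-free learning; Keyword selection; Max pooling; Word embedding; Word similarity

## 1. Introduction

When a claim is reported, the insurer must set a case reserve, often with little more to go on than a few lines of text. A report of a collapsed roof calls for a larger reserve than a report of a fallen branch. An actuary holding past reports and their losses would like to predict the loss on a new report, and to learn which concepts drive it, without naming those concepts in advance.

Lee *et al.* (2020) turned this into a regression problem. Each keyword gives one covariate, its largest cosine similarity with a word of the report. Manski *et al.* (2021) removed the need for an expert by treating the words of the training data as candidate keywords and selecting among them with an adaptive group lasso, following Huang *et al.* (2010). Their theory assumes that the true keywords are on the list and that the design satisfies eigenvalue conditions. Their error bound contains a factor exponential in the number of active keywords. Yet a concept such as "structural damage" need not be the vector of any single word, and related words give strongly correlated covariates.

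In this paper, we remove both the list and the design conditions. A keyword may be any unit vector. Fitting the model is then no longer a convex problem, and a grid of candidate directions is exponentially large. With increasing effects, the model is a text network with max pooling (Kim, 2014), with filters of width one and unknown activations.

Much is known about the cost of learning networks with one hidden layer. Kernel methods allow any bounded input distribution, but for ReLU or general Lipschitz activations their cost is exponential in the inverse accuracy (Goel *et al.*, 2017; Goel & Klivans, 2019). Daniely & Vardi (2021) showed that distribution-free learning of such networks is hard under a cryptographic assumption. For positive combinations of ReLUs with Gaussian inputs, Diakonikolas & Kane (2025) obtained polynomial dependence on the dimension and the width. Diakonikolas *et al.* (2026) and Zheng (2026) then obtained fully polynomial time, for Gaussian inputs and units without biases. Liu (2025) handles unknown activations and separated directions, but the learner must choose the inputs. As for pooling, Blum & Kalai (1998) showed how to learn a single concept from bags of independent instances, and Brutzkus & Globerson (2021) analysed max-pooling networks on a specific pattern-detection distribution.

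Our main result is that max pooling over independent words makes distribution-free learning possible. If descriptions have at least two independent, identically distributed words, and the effects are increasing, Lipschitz and non-saturating, the model is learnable in fully polynomial time. The class includes every max-pooled ReLU network with non-negative output weights and polynomially bounded parameters, biases included. To our knowledge, no polynomial guarantee was known for this class under arbitrary word distributions. With one word per description, the same problem is cryptographically hard.

The method repeatedly multiplies the current features by the coordinates of the word vector, and compresses the result using a loss-weighted co-occurrence matrix. Growing features by products appears in Livni *et al.* (2013). Recursive compression by positive semidefinite moments comes from Liu & Li (2022) and Diakonikolas & Kane (2025), and our second stage follows their scheme. Their analyses need a known or well-behaved input distribution. The new ingredient here is Lemma A.3, which shows, for any distribution, that this process cannot stall before the relevant functions have been learned.

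Section 2 describes the data, and section 3 gives the model and the algorithms. Section 4 states the guarantees. Section 5 discusses their scope, and section 6 concludes. All proofs are in the Appendix.

## 2. Data and Pre-processing

Word vectors are scaled to lie on the unit sphere $\mathbb S$ of $\mathbb R^d$, so that a cosine similarity is an inner product. A claim consists of a description $D=(x_1,\dots,x_m)\in\mathbb S^m$ and a real response $y$, such as the logarithm of the loss. We observe independent claims. The similarity between $w\in\mathbb S$ and the description is

$$X(w)=\max_{1\le i\le m} w\cdot x_i. \tag{1}$$

In the storm data of Manski *et al.* (2021), $d=300$ and descriptions have about 17 words. We fix the length $m$ and use the unigram model of text.

**Assumption 1.** We have $m\ge2$, and $x_1,\dots,x_m$ are independent with a common unknown law $P$.

The law $P$ is unrestricted. It may be supported on a finite vocabulary, with arbitrary frequencies and any number of near-synonyms.

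We write $|\cdot|$ for the Euclidean norm. For functions of one or more words, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ denote the inner product and norm of $L^2$ under the law of those words.

## 3. Methodology

Section 3.1 specifies the model, section 3.2 describes the prediction algorithm, and section 3.3 describes keyword selection.

### 3.1 Additive model with unknown keywords

We consider the model

$$E[y\mid D]=F(D)=\beta_0+\sum_{j=1}^s f_j\big(X(w_j)\big), \tag{2}$$

where the keywords $w_j\in\mathbb S$ and the effects $f_j:[-1,1]\to\mathbb R$ are unknown.

**Assumption 2.** Each $f_j$ is absolutely continuous and non-decreasing, with $0=f_j(-1)<f_j(1)$. The response is scaled so that $|\beta_0|+\sum_j f_j(1)\le1$ and $Ey^2\le1$.

**Assumption 3.** For some $\Lambda\ge1$ and every $j$, we have $f_j/\Lambda\le f_j'\le\Lambda$ almost everywhere.

The lower bound says that an effect may stay at zero up to a cut-off, but does not saturate after it has risen. For $\Lambda\ge2$, it holds for every convex non-decreasing effect, including $a(t-b)_+$ with $a>0$ and $|b|<1$. It also holds for an effect of any shape that is zero up to a cut-off and has slope at least $1/\Lambda$ afterwards.

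A maximum is at most $t$ exactly when all its arguments are. Hence

$$2-F(D)=c_0+\sum_{j=1}^s\int_{-1}^1\prod_{i=1}^m \mathbf 1\{w_j\cdot x_i\le t\}\,f_j'(t)\,dt, \tag{3}$$

where $c_0=2-\beta_0-\sum_jf_j(1)\ge1$. Thus $z=2-y$ has a conditional mean that is a positive mixture of products over words, with total weight at most 3.

### 3.2 Learning framework: the three-stage approach

The first two stages use a compression step $\mathcal C$, with parameters $K\ge1$ and $0<\eta<1$. Its input is a bounded vector-valued function $\Psi$ of $q\le m/2$ words. Write $D'=(x_1,\dots,x_q)$ and $D''=(x_{q+1},\dots,x_{2q})$. Every sample mean in this paper uses a fresh batch of $n$ claims.

1. Let $\hat\Sigma$ be the sample mean of $\Psi(D')\Psi(D')^T$. Put $\Xi=(\hat\Sigma+\lambda I)^{-1/2}\Psi$, where $\lambda=\eta/32$.
2. Let $\hat A$ be the symmetrised sample mean of $z\,\Xi(D')\Xi(D'')^T$. Let the columns of $W$ be its orthonormal eigenvectors with eigenvalues above $\eta/(8K)$.
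3. Return $\mathcal C(\Psi)=W^T\Xi\;\mathbf 1\{|W^T\Xi|\le R\}$, where $R=28K^{1/2}\eta^{-3/2}$.

#### 3.2.1 Stage 1 – word features

For a feature map $\Phi$ of one word, define its expansion

$$\Phi^+(x)=(1,\Phi(x))\otimes(1,x)\otimes(1,x). \tag{4}$$

Starting from $\Phi_0=0$, compute $\Phi_{i+1}=\mathcal C(\Phi_i^+)$ for $J$ rounds. The output is $\Phi=\Phi_J$.

#### 3.2.2 Stage 2 – phrase features

Let $\bar m=\lfloor m/2\rfloor$ and $\Theta_1=\Phi$. For $q<\bar m$, obtain $\Theta_{q+1}$ by applying $\mathcal C$ to the map $\Theta_q(x_1,\dots,x_q)\otimes\Phi(x_{q+1})$.

#### 3.2.3 Stage 3 – ridge regression

Define

$$\Psi^*(D)=\big(1,\ \Theta_{\bar m}(x_1,\dots,x_{\bar m})\otimes\Theta_{\bar m}(x_{\bar m+1},\dots,x_{2\bar m})\otimes\Phi(x_m)\big), \tag{5}$$

omitting the last factor when $m$ is even. For target accuracy $\varepsilon$, form $\Xi$ from $\Psi^*(D)$ as in step 1, with $\lambda=\varepsilon^2/32$. Return $\hat F=\hat b\cdot\Xi$, where $\hat b$ is the sample mean of $y\,\Xi(D)$.

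#### 3.2.4 Tuning parameters

Given $L\ge1$ and $\omega,\xi\in(0,1)$, set

$$N=\Big\lceil\frac{16L^2}{\xi^2}\Big\rceil,\quad \zeta=\Big(\frac{\xi}{48N^3}\Big)^2,\quad J=\Big\lceil\frac{64(N+1)}{\zeta^2}\Big\rceil,\quad \eta=\frac{\xi}{2J},\quad K=1+\frac{2(N^2+L)^2}{\omega}. \tag{6}$$

For prediction we take

$$\gamma=\Big(\frac{\varepsilon}{16ms\Lambda}\Big)^2,\qquad L=1/\gamma,\qquad \omega=\gamma^2/\Lambda,\qquad \xi=\gamma. \tag{7}$$

Upper bounds on $s$ and $\Lambda$ suffice.

### 3.3 Keyword selection

The predictor $\hat F$ is not itself an additive model. To recover the keywords we use a smoothness condition.

**Assumption 4.** We have $d\ge6$, and $P$ has a density on $\mathbb S$ whose logarithm is $\Gamma$-Lipschitz in geodesic distance. Without loss of generality, $\Gamma\ge d$.

This covers any vocabulary in which each occurrence of a word is perturbed by von Mises–Fisher noise of concentration at most $\Gamma$, with model (2) applying to the perturbed vectors.

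Selection starts from the output $\Phi$ of stage 1. For a small $\sigma>0$ and each coordinate vector $e_a$, let $S_ax=(x+\sigma e_a)/|x+\sigma e_a|$. For $t$ on a grid in $[-1,1]$, we estimate the matrices

$$M_{a,t}=E\big[e^{\mathrm it\,e_a\cdot x}\,\Phi(x)\Phi(S_ax)^T\big],\qquad a=1,\dots,d. \tag{8}$$

Their approximate joint eigenvalues give a list of candidate keywords. We retain a candidate $w$ if the sample version of

$$\mathcal T(w)=E\Big[z\int_{-\Omega}^{\Omega}\theta^2\cos\big(\theta\, w\cdot(x_1-x_2)\big)\,d\theta\Big] \tag{9}$$

exceeds a threshold. The search and all parameters are specified in section A.4.

Reading frequencies from a shift-invariant subspace is the idea of ESPRIT (Roy & Kailath, 1989). Our coordinate-by-coordinate search is a matrix version of that of Kushilevitz & Mansour (1993), and Liu (2025) uses a related Fourier search. Listing candidate directions and then testing them also appears in Diakonikolas *et al.* (2026).

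## 4. Theoretical Analysis

Time is counted in real arithmetic operations, with exact elementary functions and Hermitian eigendecompositions. All polynomials have absolute degrees, and $\varepsilon,\delta,\kappa,\rho\in(0,1)$.

**Theorem 1.** *Under Assumptions 1–3, with probability at least $1-\delta$, the three-stage method returns $\hat F$ with $\|\hat F-F\|\le\varepsilon$. It uses $\mathrm{poly}(m,s,\Lambda,1/\varepsilon,1/\delta)$ claims. Fitting $\hat F$ and evaluating it take time $\mathrm{poly}(d,m,s,\Lambda,1/\varepsilon,1/\delta)$.*

The number of claims depends on neither the dimension nor the vocabulary. The keywords may outnumber the dimension and may be arbitrarily close to each other. Dependence between words through a topic can also be allowed, provided shorter descriptions are available.

**Corollary 1.** *Replace Assumption 1 by the following. Each description first draws a hidden topic, every topic having probability at least $1/H$, and then draws its words independently from an arbitrary law depending on the topic. Suppose that claims of length $m\ge2$ and of every even length up to $m$ can be sampled, all with the same topic model and the same parameters in (2), and that Assumptions 2 and 3 hold. Then the guarantee of Theorem 1 can be achieved with additional polynomial dependence on $H$.*

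Call keyword $j$ *$\kappa$-active* if there is an interval $I$ such that $f_j'\ge\kappa$ almost everywhere on $I$ and $\Pr(X(w_j)\in I)\ge\kappa$. This is a minimum signal condition on that keyword alone.

**Theorem 2.** *Under Assumptions 1, 2 and 4, the procedure of section 3.3 uses $\mathrm{poly}(d,m,\Gamma,1/\kappa,1/\rho,1/\delta)$ claims and time, and with probability at least $1-\delta$ returns a finite set $\hat{\mathcal W}\subset\mathbb S$ such that:*

*(i) every $\kappa$-active keyword is within distance $\rho$ of an element of $\hat{\mathcal W}$;*

*(ii) every element of $\hat{\mathcal W}$ is within distance $\rho$ of $w_j$ or $-w_j$ for some $j$.*

Theorem 2 allows saturating effects and needs no sparsity, since its bound does not involve $s$. Suppose that all keywords are $\kappa$-active and more than $4\rho$ apart up to sign. Then grouping the elements of $\hat{\mathcal W}$ that are within $2\rho$ up to sign gives exactly one group per keyword.

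The sign ambiguity cannot be removed in general. If $m=2$ and three keywords with equal linear effects sum to zero, negating all three leaves $F$ unchanged.

**Corollary 2.** *Under Assumptions 1–4, using $\mathrm{poly}(d,m,s,\Lambda,\Gamma,1/\varepsilon,1/\delta)$ claims and time, one can compute a predictor of the form (2), with polynomially many keywords and non-decreasing piecewise linear effects, that is within $\varepsilon$ of $F$ with probability at least $1-\delta$.*

The last result uses the assumption on local pseudorandom generators in Daniely & Vardi (2021).

**Assumption 5.** For every $a>1$, there are an integer $k$ and a predicate $\mathsf P:\{\pm1\}^k\to\{0,1\}$ with the following property. Draw $u$ uniformly from $\{\pm1\}^p$, and draw $p^a$ independent uniform $k$-tuples $(i_1,\dots,i_k)$ of distinct indices. Given the tuples, no algorithm running in time polynomial in $p$ distinguishes the bits $\mathsf P(u_{i_1},\dots,u_{i_k})$ from independent uniform bits with advantage above $1/3$.

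**Theorem 3.** *Under Assumption 5, no algorithm achieves $\|\hat F-F\|\le\varepsilon$ with probability $0.95$ for every word law, with fitting and evaluation time $\mathrm{poly}(d,1/\varepsilon)$, in either of the following settings with $s=2$:*

*(a) $m=1$, and Assumptions 2 and 3 hold with $\Lambda=16$;*

*(b) $m=2$, Assumption 1 holds, $|y|\le1$, and the effects are 1-Lipschitz but need not be monotone.*

Repeating one word $m$ times in (a) shows that arbitrary dependence between words cannot be allowed either.

## 5. Discussion

The results explain what is gained by taking the maximum in (1). With one word, only the sum of the effects is observed, and different effects can cancel even when all are increasing. With two independent words, identity (3) turns the loss-weighted co-occurrence matrix into a sum of squares, with one square for each keyword and threshold. No keyword can then be hidden by the others, however correlated their covariates are. This takes the place of the eigenvalue conditions used in lasso theory.

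Our assumptions differ from those of Manski *et al.* (2021), who allow effects that are not monotone and impose no model on the words. Theorem 3 shows, under Assumption 5, that neither freedom can be kept in full once the keywords are unknown directions and the word law is arbitrary. Increasing effects describe aggravating features of a claim, where a closer match to a concept never lowers the expected response.

Several limitations remain. The degrees of our polynomials are large, so the theorems establish tractability and do not supply practical tuning values. We report no experiments, and model (2) is assumed to hold exactly. Assumption 4 excludes an unperturbed finite vocabulary, for which we prove prediction but not selection.

## 6. Concluding Remarks

For independent words and increasing, Lipschitz, non-saturating effects, an additive model of cosine similarities can be learned in polynomial time with no keyword list and no condition on the word distribution. For smooth word distributions, its active keywords can be recovered as well. We do not know whether the lower bound in Assumption 3 can be removed from Theorem 1. That question, and practical versions of the method, are left for future work.

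## A. Appendix: Theory of the Estimators

The letters $C$ and $c$ denote sufficiently large and sufficiently small absolute positive constants. Assumptions 1 and 2 hold unless stated otherwise.

### A.1 The compression step

Call a bounded feature map $\Phi$ *normalised* if $E\,\Phi\Phi^T\preceq I$. Then $\|\beta\cdot\Phi\|\le|\beta|$ for every vector $\beta$, and by duality $|E[\psi\Phi]|\le\|\psi\|$ for every function $\psi$. Define

$$\Pi_\Phi\psi=E[\psi\Phi]\cdot\Phi,\qquad \operatorname{err}(\psi,\Phi)=\|\psi\|^2-|E[\psi\Phi]|^2=\langle\psi,\psi-\Pi_\Phi\psi\rangle\ge0.$$

Expanding the square gives

$$\|\psi-\beta\cdot\Phi\|^2\le\operatorname{err}(\psi,\Phi)+|\beta-E[\psi\Phi]|^2. \tag{A.1}$$

In particular, $\|\psi-\Pi_\Phi\psi\|^2\le\operatorname{err}(\psi,\Phi)$.

For a bounded function $\phi$ of $q\le m/2$ words, let $Q(\phi)=E[z\,\phi(D')\phi(D'')]$. Call $\psi$ *$K$-dominated* if $|\psi|\le1$ and $\langle\psi,\phi\rangle^2\le KQ(\phi)$ for all such $\phi$.

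Let $G_j(t)=\Pr(w_j\cdot x\le t)$. Call an interval $I\subset[-1,1]$ *$\omega$-visible for $j$* if $G_j^mf_j'\ge\omega$ almost everywhere on $I$. Write $X_{j,q}=\max_{i\le q}w_j\cdot x_i$.

**Lemma A.1.** *(a) If $\Xi$ is normalised, then $A=E[z\,\Xi(D')\Xi(D'')^T]$ is symmetric and positive semidefinite, with trace at most 3.*

*(b) The constant 1 is 1-dominated. If $\chi:[-1,1]\to[-1,1]$ is $L$-Lipschitz and $\chi'=0$ almost everywhere outside an interval that is $\omega$-visible for $j$, then $\chi(X_{j,q})$ is $(1+2L^2/\omega)$-dominated.*

*Proof.* By (3) and independence,

$$Q(\phi)=c_0\langle1,\phi\rangle^2+\sum_j\int_{-1}^1\langle\mathbf 1\{X_{j,q}\le t\},\phi\rangle^2\,G_j(t)^{m-2q}f_j'(t)\,dt. \tag{A.2}$$

The same calculation writes $A$ as a positive mixture, of total weight at most 3, of matrices $bb^T$ with $|b|\le1$. This proves (a).

The first claim in (b) follows from $c_0\ge1$. For the second, write

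$$\langle\chi(X_{j,q}),\phi\rangle=\chi(1)\langle1,\phi\rangle-\int_I\chi'(t)\langle\mathbf 1\{X_{j,q}\le t\},\phi\rangle\,dt.$$

Now apply the Cauchy–Schwarz inequality and (A.2), using $G_j^{m-2q}f_j'\ge\omega$ on $I$. ∎

**Lemma A.2.** *Suppose that $|\Psi|\le B$ and $n\ge CB^4K^2/(\eta^4\delta)$. With probability at least $1-\delta$, the map $\Phi=\mathcal C(\Psi)$ is normalised, has dimension $r\le48K/\eta$, and satisfies*

$$\operatorname{err}(\psi,\Phi)\le\|\psi-\beta\cdot\Psi\|^2+\eta$$

*simultaneously for all $K$-dominated $\psi$ and all $|\beta|\le2$.*

The bounds on the dimension and size of the output do not depend on the input. This is what allows the step to be repeated.

*Proof.* Let $\Sigma=E\,\Psi\Psi^T$ and $a=\eta/(16K)$. We have $|\Xi|^2\le B^2/\lambda$ and $Ez^2\le9$. So the mean squared Frobenius errors of $\hat\Sigma$ and, given $\hat\Sigma$, of $\hat A$ are at most $B^4/n$ and $9B^4/(\lambda^2n)$. By Markov's inequality, with probability at least $1-\delta$,

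$$\|\hat\Sigma-\Sigma\|_{\rm op}\le\lambda,\qquad\|\hat A-A\|_{\rm op}\le a.$$

We work on this event. The matrix $S=\hat\Sigma+\lambda I$ satisfies $\Sigma\preceq S\preceq\Sigma+2\lambda I$. Hence $\Xi$, $W^T\Xi$ and $\Phi$ are normalised. With $g=E[\psi\Psi]$, we have $g^TS^{-1}g\ge2\beta\cdot g-\beta^TS\beta$. Therefore, for any $\psi\in L^2$,

$$\operatorname{err}(\psi,\Xi)=\|\psi\|^2-g^TS^{-1}g\le\|\psi-\beta\cdot\Psi\|^2+2\lambda|\beta|^2. \tag{A.3}$$

The last term is at most $\eta/4$.

By Weyl's inequality, $A$ has at least $r$ eigenvalues above $a$. Lemma A.1 then gives $r\le3/a=48K/\eta$. Let $\psi$ be $K$-dominated and $b=E[\psi\Xi]$. For a unit vector $v$ orthogonal to the columns of $W$,

$$(v\cdot b)^2\le KQ(v\cdot\Xi)=Kv^TAv\le3Ka\le\eta/4.$$

Hence $|W^Tb|^2\ge|b|^2-\eta/4$.

Finally, $\Pr(|W^T\Xi|>R)\le r/R^2$. Since $|\psi|\le1$, truncation changes the vector $W^Tb$ by at most $\sqrt r/R\le\eta/4$. As $|W^Tb|\le1$, its squared length falls by at most $\eta/2$. The three losses add up to at most $\eta$. ∎

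### A.2 The word features

Let $T_k$ and $U_k$ be the Chebyshev polynomials of the first and second kinds. On $[-1,1]$, they satisfy $|T_k|\le1$, $|T_k'|\le k^2$ and $|U_k|\le k+1$.

**Lemma A.3.** *Let $P$ be any law on $\mathbb S$, let $\Phi$ be a normalised map of one word, and let $\ell=w\cdot x$ for some $w\in\mathbb S$. Let $\chi:[-1,1]\to[-1,1]$ be $L$-Lipschitz, and put $\psi_k=T_k(\ell)\chi(\ell)$. For every integer $N\ge1$ and every $0<\zeta\le1$, at least one of the following holds:*

*(i) $\operatorname{err}(\psi_0,\Phi)\le12N^3\sqrt\zeta+L/\sqrt N$;*

*(ii) for some $0\le k\le N$ and $|\beta|\le2$, we have $\|\psi_k-\beta\cdot\Phi^+\|^2\le\operatorname{err}(\psi_k,\Phi)-\zeta^2/16$.*

The idea is as follows. If expansion improves no $\psi_k$, then the fitted functions nearly obey the Chebyshev recurrence, as the $\psi_k$ themselves do. This forces the residual of $\psi_0$ to be nearly orthogonal to all polynomials in $\ell$ of degree at most $N$, although the expansion has degree only two.

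*Proof.* Put $g_k=\Pi_\Phi\psi_k$ and $v_k=\psi_k-g_k$. Define

$$\Delta_0=g_1-\ell g_0,\qquad\Delta_k=g_{k+1}-2\ell g_k+g_{k-1}\quad(1\le k<N).$$

Each of $1$, $g_k$, $\ell g_k$ and $\ell^2g_k$ has norm at most 1 and equals $\beta\cdot\Phi^+$ for some $|\beta|\le1$. Call $1$, the $\Delta_k$ and the $\ell\Delta_k$ the *test functions*. Each has norm at most 4 and a coefficient vector of length at most 4.

Suppose that $|\langle v_k,\phi\rangle|>\zeta$ for some $k\le N$ and some test function $\phi$. For a suitable sign, the function $g_k\pm(\zeta/16)\phi$ has squared distance from $\psi_k$ at most

$$\|v_k\|^2-\zeta^2/8+\zeta^2/16.$$

Its coefficient vector has length at most 2, so (ii) holds by (A.1).

Otherwise, all these inner products are at most $\zeta$ in absolute value. Since $\psi_{k+1}-2\ell\psi_k+\psi_{k-1}=0$, we have $\Delta_k=-(v_{k+1}-2\ell v_k+v_{k-1})$ for $1\le k<N$. Therefore

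$$\|\Delta_k\|^2=-\langle v_{k+1}+v_{k-1},\Delta_k\rangle+2\langle v_k,\ell\Delta_k\rangle\le4\zeta.$$

Likewise $\Delta_0=-(v_1-\ell v_0)$ gives $\|\Delta_0\|^2\le2\zeta$. Solving the recurrence that defines the $\Delta_k$ gives, for $k\le N$,

$$g_k-T_k(\ell)g_0=\sum_{i=0}^{k-1}U_{k-1-i}(\ell)\,\Delta_i,\qquad\text{so}\qquad\|g_k-T_k(\ell)g_0\|\le2N^2\sqrt\zeta.$$

Now $T_k(\ell)v_0=v_k+(g_k-T_k(\ell)g_0)$. Taking expectations and using the test function 1, we obtain

$$|\langle v_0,T_k(\ell)\rangle|\le\zeta+2N^2\sqrt\zeta\le3N^2\sqrt\zeta. \tag{A.4}$$

Expand $\chi=\sum_{k\ge0}a_kT_k$. Then $|a_k|\le2$, and Parseval's identity for the derivative of $\chi(\cos\vartheta)$ gives $\sum k^2a_k^2\le L^2$. By Cauchy–Schwarz, $\sum_{k>N}|a_k|\le L/\sqrt N$. Since $\|v_0\|\le1$, inequality (A.4) yields

$$\operatorname{err}(\psi_0,\Phi)=\langle v_0,\chi(\ell)\rangle\le6(N+1)N^2\sqrt\zeta+L/\sqrt N.$$

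This implies (i). ∎

**Lemma A.4.** *Run stage 1 with the parameters (6), and suppose that the conclusion of Lemma A.2 holds in every round. Then $\operatorname{err}(1,\Phi)\le\xi$. Moreover, $\operatorname{err}(\chi(w_j\cdot x),\Phi)\le\xi$ for every $j$ and every $L$-Lipschitz $\chi:[-1,1]\to[-1,1]$ that vanishes outside an interval $\omega$-visible for $j$.*

*Proof.* The constant 1 is dominated and is a coordinate of every expansion, which gives the first claim.

For the second, we use an energy increment argument of the kind in Frieze & Kannan (1999). Define $\psi_0,\dots,\psi_N$ as in Lemma A.3, with $w=w_j$. Each $T_k\chi$ is $(N^2+L)$-Lipschitz and vanishes outside the visible interval. By Lemma A.1, every $\psi_k$ is $K$-dominated.

Applying Lemma A.2 to the approximation $\Pi_{\Phi_i}\psi_k$ shows that $\operatorname{err}(\psi_k,\Phi_i)$ rises by at most $\eta$ in each round. Consider

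$$V_i=\sum_{k=0}^N\operatorname{err}(\psi_k,\Phi_i)\in[0,N+1].$$

If alternative (ii) holds for $\Phi_i$, then Lemma A.2 gives

$$V_{i+1}\le V_i-\zeta^2/16+(N+1)\eta\le V_i-\zeta^2/32.$$

Since $J\zeta^2/32>N+1$, this cannot happen in all $J$ rounds. So alternative (i) holds for some $i<J$, and by (6) it gives $\operatorname{err}(\psi_0,\Phi_i)\le\xi/2$. The remaining rounds add at most $J\eta=\xi/2$. ∎

### A.3 Prediction

*Proof of Theorem 1.* Use the parameters (6) and (7). There are at most $J+m$ compressions, and each input is bounded by a polynomial in $R$. With a polynomial batch size not depending on $d$, all of them satisfy Lemma A.2 with probability at least $1-\delta/2$. All feature dimensions are then polynomial, which gives the time bounds. We work on this event and show that $F$ is close to a linear function of $\Psi^*$.

*Step 1: smoothing the thresholds.* Within $[-1,1]$, let

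$$a_j=\max\{t:f_j(t)\le\gamma\},\qquad b_j=\min\{t:G_j(t)^m\ge\gamma\},\qquad\tau_j=\max(a_j,b_j).$$

By Assumption 3, $[\tau_j,1]$ is $\omega$-visible for $j$. Replacing $X(w_j)$ by $\max(X(w_j),\tau_j)$ changes the value of $f_j$ by at most $\gamma$, except on the event $X(w_j)<b_j$, which has probability at most $\gamma$. The change therefore has norm at most $2\sqrt\gamma$. Next,

$$f_j(\max(u,\tau_j))=f_j(1)-\int_{\tau_j}^1\mathbf 1\{u\le t\}f_j'(t)\,dt.$$

Define the ramp $\chi_t(u)=\min(1,(u-t)_+/\gamma)$. Replacing $\mathbf 1\{u\le t\}$ by $1-\chi_t(u)$ changes the integral by at most $\Lambda\gamma$. Hence $F$ is within $s(2\sqrt\gamma+\Lambda\gamma)$ of

$$\beta_0+\sum_jf_j(1)-\sum_j\int_{\tau_j}^1\big(1-\chi_t(X(w_j))\big)f_j'(t)\,dt. \tag{A.5}$$

*Step 2: one keyword and one threshold.* Fix $j$ and $t\ge\tau_j$. Put

$$h_q=1-\chi_t(X_{j,q}),\qquad\nu=\nu_j(t)=\Pr(t<w_j\cdot x<t+\gamma).$$

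For $q\le\bar m$, the function $h_q$ is $K$-dominated by Lemma A.1. Let $g_q=\Pi_{\Theta_q}h_q$ and $\varepsilon_q=\|h_q-g_q\|$. Lemma A.4, applied to 1 and to $\chi_t$, gives $\varepsilon_1\le2\sqrt\gamma$.

Write $\otimes$ for the product of functions of consecutive blocks of words. The function $h_{q+1}$ is the minimum of $h_q$ and $h_1(x_{q+1})$. This equals their product unless $0<h_1(x_{q+1})<1$, so $\|h_{q+1}-h_q\otimes h_1\|\le\sqrt\nu$. By independence,

$$\|h_q\otimes h_1-g_q\otimes g_1\|\le\|(h_q-g_q)\otimes h_1\|+\|g_q\otimes(h_1-g_1)\|\le\varepsilon_q+\varepsilon_1. \tag{A.6}$$

The function $g_q\otimes g_1$ has a coefficient vector of length at most 1 in $\Theta_q\otimes\Phi$. Since $\eta\le\gamma$, Lemma A.2 gives $\varepsilon_{q+1}\le\varepsilon_q+\sqrt\nu+3\sqrt\gamma$. Thus $\varepsilon_q\le q(\sqrt\nu+3\sqrt\gamma)$.

Split the description into the two or three blocks of (5). Then $h_m$ equals the product of the corresponding block functions, except on an event of probability at most $m\nu$. Replacing each factor as in (A.6), we obtain a vector $\beta_{j,t}$, continuous in $t$, with

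$$|\beta_{j,t}|\le1,\qquad\|h_m-\beta_{j,t}\cdot\Psi^*\|\le2m\sqrt{\nu_j(t)}+3m\sqrt\gamma.$$

*Step 3: summation.* The measures $f_j'(t)\,dt$ have total mass at most 1, and $\int\nu_j(t)\,dt\le\gamma$. By Cauchy–Schwarz,

$$\sum_j\int\sqrt{\nu_j(t)}\,f_j'(t)\,dt\le\sqrt{s\Lambda\gamma}.$$

Substituting into (A.5) gives a vector $\beta$ with $|\beta|\le2$ and

$$\|F-\beta\cdot\Psi^*\|\le s(2\sqrt\gamma+\Lambda\gamma)+2m\sqrt{s\Lambda\gamma}+3m\sqrt\gamma\le8ms\Lambda\sqrt\gamma=\varepsilon/2.$$

*Step 4: regression.* In stage 3, $|\Psi^*|\le B=1+R^3$, and $E|\hat b-E[F\Xi]|^2\le B^2/(\lambda n)$. For a polynomial batch size, with probability at least $1-\delta/2$, we have both $\|\hat\Sigma-\Sigma\|_{\rm op}\le\lambda$ and $|\hat b-E[F\Xi]|^2\le\varepsilon^2/2$. Then (A.3) gives $\operatorname{err}(F,\Xi)\le\varepsilon^2/2$, and (A.1) gives $\|\hat F-F\|^2\le\varepsilon^2$. ∎

*Proof of Corollary 1.* Take all norms under the topic mixture, and compress maps of $q$ words using claims of length exactly $2q$. Independence was used only in Lemma A.1, in the bound on $\Pr(X(w_j)<b_j)$, and in the product bounds of step 2.

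Formula (A.2) now holds within each topic, with no factor $G_j$, and $Q$ is the average over topics. By Jensen's inequality, Lemma A.1(b) holds with visibility meaning simply $f_j'\ge\omega$. We may therefore take $\tau_j=a_j$ and dispense with $b_j$.

Within a topic, a normalised map has second moment matrix at most $HI$. So the trace in Lemma A.1(a) is at most $3H$, and Lemma A.2 holds after multiplying $R^2$ and the dimension bound by $H$. Lemmas A.3 and A.4 are unchanged.

Finally, conditioning on the topic gives $\|\phi\otimes\phi'\|\le\sqrt H\|\phi\|\|\phi'\|$, while $\|\phi\otimes h\|\le\|\phi\|$ if $|h|\le1$. The right side of (A.6) becomes $\varepsilon_q+\sqrt H\varepsilon_1$, and the last product of at most three blocks costs a further factor $H$. The error bound in step 3 grows by at most $H^{3/2}$, so it suffices to divide $\gamma$ by $H^3$. ∎

### A.4 Keyword selection

**Lemma A.5.** *Under Assumption 4:*

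*(a) for orthonormal $u_1,u_2$, the densities of $(u_1\cdot x,u_2\cdot x)$ on $\mathbb R^2$ and of $u_1\cdot x$ on $\mathbb R$ are bounded by $C\Gamma^6$ and are $C\Gamma^6$-Lipschitz;*

*(b) for $\sigma\le c$ and every $\phi$, we have $\|\phi\circ S_a\|\le e^{C\Gamma\sigma}\|\phi\|$.*

*Proof.* (a) Write $x=v_1u_1+v_2u_2+hu$, where $h=\sqrt{1-|v|^2}$ and $u$ is a unit vector orthogonal to $u_1,u_2$. The density of $v$ is $h^{d-4}\bar p(v,h)$, where $\bar p$ is a constant multiple of the average over $u$ of the density of $P$. On the hemisphere of points $(v,h)$, the function $\log\bar p$ is $\Gamma$-Lipschitz, and $h^{d-3}\bar p$ integrates to 1 with respect to area.

From a given point $(v,h)$, move a distance $2/\Gamma$ towards the pole, stopping if it is reached. Consider the cap of radius $1/\Gamma$ around the new point. Throughout this cap, the height is at least both $1/(2\Gamma)$ and $h\cos(1/\Gamma)$, and $\bar p$ is at least $e^{-3}\bar p(v,h)$. The cap has area at least $c/\Gamma^2$, and $\cos^d(1/\Gamma)\ge1/2$. Since $d\ge6$, it follows that $h^{d-6}\bar p(v,h)\le C\Gamma^5$.

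The map $v\mapsto(v,h)$ has derivative of norm $1/h$. So the gradient of the density has length at most $(d\,h^{d-6}+\Gamma h^{d-5})\bar p\le C\Gamma^6$ almost everywhere. The density tends to zero at the boundary of the disc, which gives both bounds on $\mathbb R^2$. Integrating over $v_2$ gives them on $\mathbb R$.

(b) The map $S_a$ is a diffeomorphism of $\mathbb S$ that moves points by at most $C\sigma$. Its derivative is projection onto $(S_ax)^\perp$ divided by $|x+\sigma e_a|$, so its Jacobian is at least $(1-C\sigma)^d$. Hence the density of $S_ax$ is at most $e^{C\Gamma\sigma}$ times that of $x$. ∎

**Lemma A.6.** *Given Hermitian $r\times r$ matrices $B_1,\dots,B_d$ and $\alpha>0$, one can compute in time $\mathrm{poly}(d,r)$ a list of at most $4r(d+1)$ points with the following property. If a unit vector $v$ and $u\in\mathbb R^d$ satisfy $|B_av-u_av|\le\alpha/(8d^2)$ for all $a$, then some listed point is within $\alpha$ of $u$ in every coordinate.*

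*Proof.* Consider in turn the $d+1$ grids $\alpha(\mathbb Z+i/(d+1))$, for $0\le i\le d$. Each divides $\mathbb R$ into half-open cells. Given cells $I_1,\dots,I_a$, let $P_k$ be the spectral projection of $B_k$ on $I_k$. Build such sequences one coordinate at a time, keeping only those with $\|P_a\cdots P_1\|_F\ge1/2$. List the vectors of cell midpoints of the surviving sequences of length $d$.

The squares $\|P_a\cdots P_1\|_F^2$ sum to $r$ over all sequences of length $a$. So at most $4r$ sequences survive at each length, and each has at most $r$ extensions with non-zero product. This gives the size and time bounds.

Each $u_a$ is at distance less than $\alpha/(2d+2)$ from at most one of the grids. Hence some grid is at distance at least $\alpha/(4d)$ from all the $u_a$. For its cells $I_a\ni u_a$, the spectral theorem gives $|P_av-v|\le1/(2d)$. Therefore $|P_a\cdots P_1v-v|\le a/(2d)\le1/2$, and this sequence survives. ∎

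*Proof of Theorem 2.* Choose, in this order,

$$\Gamma_1=\frac{C\Gamma^6}{\rho},\quad\Omega=\frac{Cm^2\Gamma_1^2}{\kappa^4},\quad\alpha=\frac{\Omega^{-4}}{4\sqrt d},\quad\gamma=c\min\Big(\frac{\alpha^2}{d^4},\frac{\kappa}{m\Gamma^6}\Big),\quad\mu=\frac{\kappa\gamma}{8m},\quad\sigma=\frac{c\gamma^2\mu}{\Gamma}.$$

The full procedure is as follows.

1. Run stage 1 with $L=2/\sigma$, $\omega=\kappa^2/2$ and $\xi=c(\gamma\mu)^2$.
2. For each $t\in\gamma\mathbb Z\cap[-1,1]$, compute Hermitian estimates $B_a$ of $(M_{a,t}-M_{a,t}^*)/(2\mathrm i)$ with operator norm error at most $\gamma$, and apply Lemma A.6.
3. For each listed point, clip its coordinates to $[-\sin1,\sin1]$, apply $\arcsin$ to each, and scale the result to unit length, discarding zero vectors. These are the candidates.
4. Estimate $\mathcal T$ to within 1 at every candidate, and retain those whose estimate exceeds $44\Gamma_1^2$.

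Polynomially many means are estimated, each of a variable with polynomially bounded variance. Hence polynomial batch sizes make all compressions and estimates succeed with probability at least $1-\delta$. We work on this event.

*Step 1: a localised function.* Let $w=w_j$ be $\kappa$-active, and put $\ell=w\cdot x$. The law of $X(w)$ is continuous. Split the interval in the definition of activity into two parts of equal probability under this law, and let $I$ be the upper part. Then $G_j^m\ge\kappa/2$ on $I$, so $I$ is $\omega$-visible. By a union bound,

$$\Pr(\ell\in I)\ge\kappa/(2m). \tag{A.7}$$

Consider the hat functions $(1-|u-t|/\gamma)_+$, with $t\in\gamma\mathbb Z$, that are supported in $I$. There are at most $2/\gamma$ of them, and they sum to 1 on $I$ except within $2\gamma$ of its ends. By Lemma A.5(a), these ends have probability at most $\kappa/(4m)$. So one such hat $\chi$, with centre $t$, has $E\chi(\ell)\ge\mu$.

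Put $\psi=\chi(\ell)e^{\mathrm i\ell/\sigma}$, so that $\|\psi\|\ge\mu$. Let $b=E[\psi\Phi]$ and $g=b^T\Phi$. Lemma A.4 applies to the real and imaginary parts of $\psi$, and gives

$$\|\psi-g\|^2\le2\xi,\qquad|b|^2\ge\|\psi\|^2-2\xi\ge\|\psi\|^2/4.$$

*Step 2: screening.* Fix $a$, and write $\varphi=e_a\cdot w$ and $M=M_{a,t}$. Define the operator $\mathcal S\phi(x)=e^{\mathrm it\,e_a\cdot x}\phi(S_ax)$. By Lemma A.5(b), its norm is at most $1+\gamma$. As $\Phi$ is normalised, $\|M\|_{\rm op}\le1+\gamma$ as well. Taylor expansion gives

$$w\cdot S_ax=\ell+\sigma(\varphi-\ell\,e_a\cdot x)+O(\sigma^2).$$

Since $|\ell-t|\le\gamma$ wherever $\psi\ne0$, we have $|\mathcal S\psi-e^{\mathrm i\varphi}\psi|\le\gamma|\psi|+C\sigma/\gamma$ pointwise. Since $Mb=E[\Phi\,\mathcal Sg]$,

$$|Mb-e^{\mathrm i\varphi}b|\le\|\mathcal Sg-e^{\mathrm i\varphi}\psi\|\le2\sqrt{2\xi}+\gamma\|\psi\|+C\sigma/\gamma\le2\gamma\|\psi\|\le4\gamma|b|.$$

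For $v=b/|b|$, it follows that

$$|M^*v-e^{-\mathrm i\varphi}v|^2\le(1+\gamma)^2-2(1-4\gamma)+1\le11\gamma.$$

Consequently $|B_av-\sin(e_a\cdot w)v|\le5\sqrt\gamma\le\alpha/(8d^2)$. The same $v$ works for every $a$, so Lemma A.6 applies. As $\arcsin$ is 2-Lipschitz on $[-\sin1,\sin1]$, some candidate lies within $4\sqrt d\,\alpha=\Omega^{-4}\le\rho$ of $w_j$.

*Step 3: false candidates are rejected.* For a bounded function $h$ of one word and any $w\in\mathbb S$, put

$$\mathcal J(w,h)=\int_{-\Omega}^\Omega\theta^2\big|E[h(x)e^{\mathrm i\theta w\cdot x}]\big|^2\,d\theta.$$

Applying (A.2) with $q=1$ to $\cos(\theta w\cdot x)$ and $\sin(\theta w\cdot x)$ gives

$$\mathcal T(w)=c_0\mathcal J(w,1)+\sum_j\int_{-1}^1\mathcal J\big(w,\mathbf 1\{w_j\cdot x\le t\}\big)G_j(t)^{m-2}f_j'(t)\,dt. \tag{A.8}$$

Suppose that $w$ is farther than $\rho$ from every $\pm w_j$. Write $w_j=w\cos\vartheta+u\sin\vartheta$, where $u\perp w$ is a unit vector and $\sin\vartheta\ge\rho/2$. Let $p_2$ be the density of $(w\cdot x,u\cdot x)$. For $h=\mathbf 1\{w_j\cdot x\le t\}$, the expectation in $\mathcal J(w,h)$ is the Fourier transform of

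$$v_1\longmapsto\int_{-\infty}^{(t-v_1\cos\vartheta)/\sin\vartheta}p_2(v_1,v_2)\,dv_2.$$

By Lemma A.5(a), this function is $\Gamma_1$-Lipschitz and supported in $[-1,1]$. Plancherel's theorem for its derivative gives $\mathcal J(w,h)\le4\pi\Gamma_1^2$. The same bound holds for $h=1$. Thus $\mathcal T(w)\le12\pi\Gamma_1^2<38\Gamma_1^2$, and $w$ is rejected. This proves (ii).

*Step 4: true candidates are retained.* Let $w_j$ be $\kappa$-active, and let $p_1$ be the density of $w_j\cdot x$. Integration by parts gives

$$\mathrm i\theta\int_{-1}^tp_1(u)e^{\mathrm i\theta u}\,du=p_1(t)e^{\mathrm i\theta t}-\int_{-1}^tp_1'(u)e^{\mathrm i\theta u}\,du.$$

Using $|a-b|^2\ge|a|^2/2-|b|^2$ and Plancherel's theorem,

$$\mathcal J\big(w_j,\mathbf 1\{w_j\cdot x\le t\}\big)\ge\Omega\,p_1(t)^2-4\pi\Gamma_1^2.$$

By (A.7) and Cauchy–Schwarz, $\int_Ip_1^2\ge\kappa^2/(8m^2)$. All terms in (A.8) are non-negative, so

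$$\mathcal T(w_j)\ge\omega\Big(\frac{\Omega\kappa^2}{8m^2}-8\pi\Gamma_1^2\Big)\ge50\Gamma_1^2.$$

By (9) and $E|z|\le3$, the function $\mathcal T$ is $3\Omega^4$-Lipschitz. The candidate found in step 2 therefore has $\mathcal T\ge47\Gamma_1^2$ and is retained. This proves (i). ∎

*Proof of Corollary 2.* Let $\gamma=\lceil8s\Lambda/\varepsilon\rceil^{-2}$, and apply Theorem 2 with $\kappa=\gamma/\Lambda$, $\rho=\gamma$ and failure probability $\delta/2$.

By Assumption 3, $f_j'\ge\kappa$ almost everywhere on the interval where $f_j>\gamma$. If keyword $j$ is not $\kappa$-active, this interval has probability less than $\kappa$, so $\|f_j(X(w_j))\|\le2\sqrt\gamma$. Drop these terms. In each remaining term, replace $w_j$ by a nearest element of $\hat{\mathcal W}$, and $f_j$ by its linear interpolant on $\gamma\mathbb Z$. Each replacement costs at most $\Lambda\gamma$. Hence $F$ is within $4s\Lambda\sqrt\gamma\le\varepsilon/2$ of a function

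$$b_0+\sum_{w\in\hat{\mathcal W}}\ \sum_{t\in\gamma\mathbb Z\cap[-1,1)}b_{w,t}\,\chi_t(X(w)),\qquad|b_0|\le1,\quad b_{w,t}\ge0,\quad\sum b_{w,t}\le1,$$

where $\chi_t$ is the ramp of section A.3.

Minimise the empirical squared error over these coefficients, to tolerance $\varepsilon^2/4$. This is a convex quadratic programme of polynomial size. For a polynomial batch size, with probability at least $1-\delta/2$, every product of two features, or of a feature and $y$, has sample mean within $\varepsilon^2/32$ of its expectation. The coefficients have $\ell_1$ norm at most 2. So, up to an additive constant, the empirical and true risks differ uniformly by at most $\varepsilon^2/4$. The fitted function therefore has squared distance from $F$ at most $\varepsilon^2/4+\varepsilon^2/2+\varepsilon^2/4=\varepsilon^2$. ∎

### A.5 Hardness

*Proof of Theorem 3.* The reduction follows the scheme of Daniely & Vardi (2021). Suppose that a learner runs in time at most $(d/\varepsilon)^{C_0}$. Choose an integer $a>3C_0/2+1$, and take $k$ and $\mathsf P$ from Assumption 5.

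Let $d=kp$, and encode a tuple as the word $x=k^{-1/2}(e_{i_1},\dots,e_{i_k})$. Let $w$ be the unit vector proportional to $(2u,4u,\dots,2^ku)$. Distinct patterns $(u_{i_1},\dots,u_{i_k})$ give values of $w\cdot x$ at least $\alpha=2^{-k}/\sqrt{kp}$ apart. So there is a 1-Lipschitz function $g:[-1,1]\to[0,\alpha]$ with

$$g(w\cdot x)=\alpha\,\mathsf P(u_{i_1},\dots,u_{i_k}).$$

In both settings, the keywords are $w$ and $-w$, and $y=F(D)$. For (a), take

$$f_1(t)=\frac{g(t)-g(-1)+2t+2}{16},\qquad f_2(t)=\frac{2t+2}{16},\qquad\beta_0=\frac{g(-1)-4}{16}.$$

Assumptions 2 and 3 hold with $\Lambda=16$, and $F=g(w\cdot x_1)/16$. For (b), take

$$F=\frac{g(X(w))+g(-X(-w))}{16}=\frac{g(w\cdot x_1)+g(w\cdot x_2)}{16},$$

where we used that $-X(-w)$ is the smaller of the two similarities. In either case, a claim can be formed from one or two tuples and their bits, without knowing $u$.

Run the learner with $\varepsilon=\alpha/160$. It uses $O_k(p^{3C_0/2})=o(p^a)$ tuples, so unused tuples remain for one test description. Evaluate $\hat F$ on it, subtract the contribution of the second bit in case (b), and predict the first bit by comparing the result with $\alpha/32$.

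If the bits come from $\mathsf P$, Markov's inequality shows that this prediction is correct with probability at least $0.95\cdot24/25>0.9$. If the bits are uniform, it is correct with probability $1/2$. The advantage exceeds $1/3$, contradicting Assumption 5. ∎
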